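# A Sharp Bandwidth Threshold for Safety-guaranteed Reinforcement Learning with Multi-class Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Gupta, Choi and Hwang showed that a Gaussian multi-class support vector machine (SVM) reproduces any table of safe actions, and can therefore serve as the actor of a safe Q-learning algorithm. Their theorem concerns the limit in which the kernel parameter $\eta$ tends to infinity. We treat every finite $\eta$, for arbitrary finite state sets in $\mathbb Z^d$. The answer is governed by $\tau=d\sum_{m\ge1}1/(m\sinh m\eta)$ and has a phase transition at $\tau=\pi/2$, that is, at $\eta=\log(4d/\pi)+O(1/d)$. For $\tau<\pi/2$, an explicit regularization parameter depending only on $\tau$ reproduces every table. For any fixed $\tau>\pi/2$, the parameter must be exponential in $d$, or the actor can choose an unsafe action. At the threshold, the parameter needed for unit margins has order $\sqrt d$. Our upper and lower bounds match for all $d$ and $\eta$, up to constant factors for $\tau\le\pi/2$ and up to constants in the exponent beyond it.

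## 1 Introduction

A reinforcement learning (RL) agent with a known model can respect hard state constraints by using only actions from which safety can be maintained. This principle underlies viability theory [1] and shielding [2]. When the policy is stored in a classifier [3], one must also know that the classifier returns the actions on which it was trained. A recent approach for neural policies verifies the policy updates against a safety specification [4].

Kim et al. [5] obtained such a guarantee in advance for a Multi-Class Support Vector Machine (MC-SVM) with kernel $\exp(-\eta|x-x'|^2)$. They solved the SVM in the limit $\eta\to\infty$, showed that it reproduces every policy table, and deduced safety and convergence. Keerthi and Lin [6] had earlier analyzed this and other limits of the binary SVM. In the limit the kernel matrix is the identity, so the actor is a lookup table. The result does not say which finite values of $\eta$ and of the regularization parameter $U_b$ are safe.

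The known tools at finite $\eta$ come from interpolation theory. Bounds on the smallest eigenvalue of the kernel matrix [7, 8, 9] give a sufficient $U_b$ that grows like the square root of the number of states. Baxter [9] found the optimal spectral bound for subsets of $\mathbb Z^d$, and used total positivity to compute the maximum row sum of the inverse on the full lattice. However, obstacles remove states, and the support vectors form a further subset. What is needed is a row sum bound for all subsets. Diagonal dominance gives one, but in high dimension only for $2de^{-\eta}<\log 2$.

We show that the true boundary is asymptotically $2de^{-\eta}=\pi/2$, and we determine the required $U_b$ on both sides of it and throughout the critical window. The transition cannot be seen in the spectrum: near it, all the kernel matrices have condition number bounded by an absolute constant.

Several classical ideas enter the proofs. We use the Cayley transform as in the modulus method for complementarity problems [10], the odd-cycle idea of Diaconis and Stroock [11], and the exponential weights of Combes and Thomas [12]. Our lower bounds use the even sublattice. This choice was suggested by the fact that alternate ranks maximize the Möbius function among rank selections of a Boolean algebra [13].

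Section 2 sets up the constrained problem, and Section 3 gives the algorithm and the two theorems. Section 4 evaluates the bounds, and Section 5 concludes. Theorem 1 is proved in the Appendix.

## 2 Problem Formulation

Let $\mathcal X\subset\mathbb Z^d$ be a finite state space, as in the grid worlds of [5]. Remark 1 covers states in general position. Let $\mathcal U=\{1,\dots,M\}$, $M\ge2$, be the action space. The system is deterministic:
$$x_{t+1}=f(x_t,u_t),\qquad r_{t+1}=g(x_t,u_t).$$
An episode starts in $\mathcal X_0$ and ends on reaching $\mathcal X_f$. For a discount factor $\gamma\in(0,1]$ and a constraint vector $\mathcal C$, the problem is
$$\max\ \sum_t\gamma^tr_{t+1}\qquad\text{s.t.}\quad \mathcal C(x_t)<0\ \text{ for all }t.$$

Throughout, $c$ and $C$ denote positive absolute constants, which may change between occurrences.

## 3 Solution Approach

As in [5], the dynamics $f$ is known.

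**Definition 1.** Let $\mathcal X_{\rm safe}$ be the largest subset of $\{x:\mathcal C(x)<0\}$ in which every nonterminal state has an action leading into the subset. The *set of safe actions* is
$$\mathcal U_{\rm safe}(x)=\{u: f(x,u)\in\mathcal X_{\rm safe}\}.$$

This is the usual viability construction [1]. It agrees with the one-step definition of [5] when there are no dead ends. We assume $\mathcal X_0\subset\mathcal X_{\rm safe}$ and list the nonterminal states of $\mathcal X_{\rm safe}$ as $x^{(1)},\dots,x^{(N)}$.

The Critic performs the update
$$Q(x_t,u_t)\leftarrow(1-\beta)Q(x_t,u_t)+\beta\Big(r_{t+1}+\gamma\max_{u\in\mathcal U_{\rm safe}(x_{t+1})}Q(x_{t+1},u)\Big),\tag{1}$$
where the maximum is zero at terminal states. The policy table is
$$y^{(i)}\in\arg\max_{u\in\mathcal U_{\rm safe}(x^{(i)})}Q(x^{(i)},u).\tag{2}$$
If the table is constant, the Actor returns its single action. Otherwise it trains an MC-SVM with $K(x,x')=e^{-\eta|x-x'|^2}$, as follows.

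- For each action $k$ in the table, set $\tilde y^{(i)}_{(k)}=1$ if $y^{(i)}=k$, and $\tilde y^{(i)}_{(k)}=-1$ otherwise. Let $N^+_{(k)}$ and $N^-_{(k)}$ count the two signs.

- Omitting the subscript $(k)$, solve
$$\min_\alpha\ \frac12\sum_{i,j}\alpha^{(i)}\alpha^{(j)}\tilde y^{(i)}\tilde y^{(j)}K(x^{(i)},x^{(j)})-\sum_i\alpha^{(i)}\quad\text{s.t.}\quad\sum_i\alpha^{(i)}\tilde y^{(i)}=0,\quad 0\le\alpha^{(i)}\le U_b.\tag{3}$$
The solution is unique because the kernel is strictly positive definite.

- Set $h(x)=\sum_i\alpha^{(i)}\tilde y^{(i)}K(x,x^{(i)})+b$, where $b$ is any offset satisfying the optimality conditions
$$\alpha^{(i)}<U_b\ \Rightarrow\ \tilde y^{(i)}h(x^{(i)})\ge1,\qquad \alpha^{(i)}>0\ \Rightarrow\ \tilde y^{(i)}h(x^{(i)})\le1.\tag{4}$$

- Return the policy function $\Pi(x)\in\arg\max_kh_{(k)}(x)$.

**Definition 2.** A value $U_b$ is *exact* for $(d,\eta)$ if, for every table on every finite subset of $\mathbb Z^d$, some choice of offsets and tie-breaking gives $\Pi(x^{(i)})=y^{(i)}$ for all $i$. Let $U^*(d,\eta)$ be the supremum of the optimal multipliers in (3) with $U_b=\infty$, over all finite subsets and all nonconstant binary labelings.

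If $U_b>U^*$, the upper constraints in (3) are inactive. By (4), the offsets are then unique and all margins $\tilde y^{(i)}h(x^{(i)})$ are at least $1$. Only the correct action has a positive decision value, so $U_b$ is exact. Conversely, if all margins are at least $1$, then (4) also holds with $U_b=\infty$. Thus $U^*$ is precisely the threshold for reproducing every table with unit margins.

Define
$$\tau=d\sum_{m=1}^\infty\frac1{m\sinh m\eta},\qquad \xi=\tau-\frac\pi2,\qquad \Phi=\xi+d\log(1+\xi^2).$$

**Theorem 1.** The following hold for every $d\ge1$ and $\eta>0$.

1. *Exact representation.* If $\tau<\pi/2$, then
$$U^*\le\bar U(\tau):=e^{\tau/2}(1+\cosh\tau)(\sec\tau+\tan\tau).\tag{5}$$
Hence every $U_b>\bar U(\tau)$ gives $\Pi(x^{(i)})=y^{(i)}$ for every table and every $i$. If also $\tau\le1$, then
$$\Big|\alpha^{(i)}_{(k)}-\frac{2N^{\mp}_{(k)}}N\Big|\le C\tau\qquad\text{when }\tilde y^{(i)}_{(k)}=\pm1.\tag{6}$$

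2. *Phase transition.* With $1/0=\infty$,
$$c\min\{|\xi|^{-1},\sqrt d\}\le U^*\le C\min\{|\xi|^{-1},\sqrt d\}\qquad\text{if }\xi\le0,\tag{7}$$
$$c\sqrt d\,e^{c\Phi}\le U^*\le C\sqrt d\,e^{C\Phi}\qquad\text{if }\xi\ge0.\tag{8}$$

3. *Wrong actions beyond the threshold.* If $\xi\ge0$ and $\Phi\ge C\log(2d)$, then no $U_b\le e^{c\Phi}$ is exact. For each such $U_b$, some table with two actions fails to be reproduced under every choice of offsets and tie-breaking.

*Proof.* The proof is in the Appendix. ∎

As $\eta\to\infty$, we have $\tau\to0$ and $\bar U(\tau)\to2$, and (6) becomes the analytic solution of [5, Theorem 1]. The threshold $\tau=\pi/2$ corresponds to $\eta=\log(4d/\pi)+O(1/d)$, and the critical window has width of order $d^{-1/2}$. For fixed $\eta$ and large $d$, (8) gives $U^*=d^{\Theta(d)}$, although the spectral condition numbers are only $e^{O(d)}$.

**Algorithm 1: the Actor-Critic scheme of [5] at finite bandwidth**

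Initialize $Q$ arbitrarily and compute $\Pi$ from (2)–(4). Start each episode at a uniformly random state of $\mathcal X_0$, and repeat the following until $\mathcal X_f$ is reached.

1. With probability $1-\epsilon$, take the action $\Pi(x_t)$. Otherwise take a uniformly random action in $\mathcal U_{\rm safe}(x_t)$.
2. Observe $x_{t+1}$ and $r_{t+1}$, and apply (1).
3. Recompute the table (2) and the policy $\Pi$.

**Theorem 2.**

1. *Convergence and optimality.* Let $U_b>U^*$, which holds in particular if $\tau<\pi/2$ and $U_b>\bar U(\tau)$. Suppose that, using safe actions, every state of $\mathcal X_{\rm safe}$ is reachable from $\mathcal X_0$ and can reach $\mathcal X_f$. Suppose also that $\gamma<1$ or all rewards are negative. Then, for any $\beta,\epsilon\in(0,1]$, almost surely $Q$ converges to the optimal constrained value function $Q^*$, and $\Pi$ is optimal from some finite time on.
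2. *Safety.* If $U_b>U^*$, every state visited during learning and execution satisfies the constraints.
3. *Converse.* For every $d,\eta,U_b$ covered by part 3 of Theorem 1, there is a system with two actions in which executing $\Pi$ violates the constraints, however long learning has run.

*Proof.* If $U_b>U^*$, then $\Pi$ equals the table (2). Every action taken is therefore safe, and the second statement follows by induction.

For the first statement, we use the standard asynchronous convergence argument [14]. Each safe action has conditional probability at least $\epsilon/M$. Hence every episode ends almost surely, and each episode uses a given safe pair with conditional probability bounded below. So all safe pairs are updated infinitely often.

Let $B$ be the Bellman operator on safe pairs. For $\gamma<1$ it is a contraction, so $Q^*$ is its only fixed point. For $\gamma=1$ and negative rewards, let $Q$ be a fixed point. Its state values increase strictly along a greedy path, so this path terminates and $Q\le Q^*$. Following an optimal path gives $Q\ge Q^*$.

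Put $B_\beta=(1-\beta)I+\beta B$ and $Q_n^\pm=B_\beta^n(Q^*\pm R)$, where $R$ bounds the initial error. By monotonicity, $Q_n^+$ decreases and $Q_n^-$ increases to a fixed point, which must be $Q^*$. If $Q_n^-\le Q\le Q_n^+$, an update preserves these bounds and puts the updated entry between $Q^-_{n+1}$ and $Q^+_{n+1}$. Thus $Q\to Q^*$. Since there are finitely many pairs, every $Q$-greedy action is eventually $Q^*$-greedy, and $\Pi$ is then optimal.

For the third statement, take the table from Theorem 1 and add one safe terminal state and one unsafe state. At $x^{(i)}$, let action $y^{(i)}$ lead to the terminal state and the other action lead to the unsafe state. Then (2) is always the given table, and $\Pi$ chooses the unsafe action at some $x^{(i)}$. Let every $x^{(i)}$ be an initial state. ∎

## 4 Numerical Results

The following values are direct evaluations of (5), and involve no simulation. Each applies to every arrangement of obstacles and any number of states and actions.

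| $d$ | $\eta$ | $\tau$ | Off-diagonal row sum of $K$ on $\mathbb Z^d$ | Sufficient $U_b$ |
|---|---|---|---|---|
| 2 | 2 | 0.592 | 0.62 | 6 |
| 2 | 1.2 | 1.555 | 1.62 | 1000 |
| 4 | 2 | 1.184 | 1.61 | 26 |
| 100 | 5 | 1.352 | 2.81 | 56 |

Diagonal dominance holds only in the first row.

## 5 Conclusions and Future Work

We extended the representation theorem of [5] to finite bandwidth and located the point at which a dimension-free regularization parameter ceases to guarantee safety. The bounds describe the worst case over state sets and tables, and a particular environment may need a much smaller $U_b$.

Two questions remain. We have not identified the sharp constant in the exponent of (8). Also, outside the range of part 3 of Theorem 1, our lower bounds concern unit margins, and a smaller $U_b$ might still select the correct actions.

## Broader Impact

The results help in choosing SVM parameters for constrained control. The safety guarantee depends on the model $f$ being correct.

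## Appendix

We omit the class subscript $(k)$. The symbol $\|\cdot\|$ denotes the supremum norm of a vector or the maximum absolute row sum of a matrix. We regard $K$ as a convolution operator on $\mathbb Z^d$, write $K_S$ for its principal submatrix on $S$, and write $\delta_x$ for the unit vector at $x$. Set
$$\Lambda=\Lambda(d,\eta)=\sup_{S\text{ finite}}\|K_S^{-1}\|\ge1.$$
Restricting to sublattices shows that
$$\Lambda(d,\eta)\ge\Lambda(d',k^2\eta)\qquad\text{for integers }1\le d'\le d,\ k\ge1.\tag{9}$$
The inequalities $\sinh m\eta\ge m\sinh\eta$ and $\sinh m\eta\ge e^{(m-1)\eta}\sinh\eta$ give
$$0.6\,\tau\le\frac d{\sinh\eta}\le\tau,\qquad\sum_{m\ge2}\frac1{m\sinh m\eta}\le\Big(\frac\tau d\Big)^2.\tag{10}$$

**Lemma 1.** We have $K=Ge^L$, where $e^{-\tau/2}\le G\le1$ and $L$ is convolution with the function whose only nonzero values are
$$L(\pm m\mathbf e_j)=\frac{(-1)^{m-1}}{2m\sinh m\eta},\qquad m\ge1,\quad1\le j\le d.$$
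In particular, $\|L\|=\tau$, and the spectrum of every $K_S$ lies in $[Ge^{-\tau},Ge^\tau]$.

*Proof.* With $q=e^{-\eta}$, the Jacobi triple product identity reads
$$\sum_{m\in\mathbb Z}q^{m^2}e^{im\omega}=\prod_{n\ge1}(1-q^{2n})(1+q^{2n-1}e^{i\omega})(1+q^{2n-1}e^{-i\omega}).$$
Expanding logarithms and summing over $n$ shows that its logarithm is
$$\sum_n\log(1-q^{2n})+\sum_{m\ge1}\frac{(-1)^{m-1}\cos m\omega}{m\sinh m\eta}.$$
The Fourier symbol of $K$ is a product of $d$ such factors. Thus $K=Ge^L$ with
$$-\log G=d\sum_{m\ge1}\frac{q^m}{2m\sinh m\eta}\in[0,\tau/2].$$
The spectral claim follows because $L$ is symmetric. ∎

We will also use infinite sets. Let finite sets $S_n$ containing $0$ increase to $S$, and let $\kappa\ge0$. The vectors $(K_{S_n}+\kappa I)^{-1}\delta_0$ are the orthogonal projections of $(K_S+\kappa I)^{-1}\delta_0$ onto $\ell^2(S_n)$, for the inner product defined by $K_S+\kappa I$. By Lemma 1 they converge to it in $\ell^2$. By Fatou's lemma, uniform $\ell^1$ bounds therefore pass from finite sets to $S$.

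**Lemma 2.** We have $\Lambda\le U^*\le(1+\cosh\tau)\Lambda$. Moreover, if $U_b$ is exact, even just for tables with two actions, then
$$\|(I+U_bK_S)^{-1}\|\le1\qquad\text{for every finite }S.\tag{11}$$

*Proof.* Solve (3) with $U_b=\infty$. Put $z=\tilde y\alpha$, the entrywise product, and let $S$ be its support. Then $K_Sz=\tilde y-b\mathbf 1$ on $S$ and $\mathbf 1^Tz=0$. With $A=K_S^{-1}$, it follows that
$$|b|=\frac{|\tilde y^TA\mathbf 1|}{\mathbf 1^TA\mathbf 1}\le\frac{\|\mathbf 1\|_2\|A\mathbf 1\|_2}{\mathbf 1^TA\mathbf 1}.$$
For $a_\pm=e^{\pm\tau}/G$, the matrix $(a_+I-A)(A-a_-I)$ is positive semidefinite. Hence, as in Kantorovich's inequality,
$$(a_++a_-)\mathbf 1^TA\mathbf 1\ge\|A\mathbf 1\|_2^2+a_+a_-\|\mathbf 1\|_2^2\ge2\sqrt{a_+a_-}\,\|A\mathbf 1\|_2\|\mathbf 1\|_2.$$
Thus $|b|\le\cosh\tau$ and $\|z\|\le(1+\cosh\tau)\Lambda$.

For the other claims, consider two cases: either $U_b>U^*$ and $\kappa=0$, or $U_b$ is exact and $\kappa=1/U_b$. Fix a finite $S$ and $x_0\in S$. Let $r=(K_S+\kappa I)^{-1}\delta_{x_0}$, and choose signs $\tilde y$ on $S$ with $\tilde y|r|=r$.

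For a large integer $R$, let $\sigma x=R\mathbf e_1-x$. Train on $S\cup\sigma S$ with $\tilde y(\sigma x)=-\tilde y(x)$. By uniqueness, $z=\tilde y\alpha$ is odd under $\sigma$, and so is $Kz$. Put $\mu(x)=\tilde y(x)(Kz)(x)$. Averaging (4) over $x$ and $\sigma x$ gives $\mu(x)\ge1$ whenever $\alpha(x)<U_b$. In the first case this covers every $x$.

In the second case, regard the two signs as two actions. The difference of their decision functions is $2Kz$ plus a constant. Correct decisions at both $x$ and $\sigma x$ therefore force $\mu(x)\ge0$.

In both cases $\mu+\kappa\alpha\ge1$ on $S$. Multiply by $|r|$ and sum. Since $\|z\|\le U_b$, the contribution of $\sigma S$ to $Kz$ on $S$ tends to zero as $R\to\infty$. Therefore
$$\|r\|_1\le r^T(K_S+\kappa I)z|_S+o(1)=z(x_0)+o(1)\le U_b+o(1).$$
So $\|(K_S+\kappa I)^{-1}\|\le U_b$. The first case gives $\Lambda\le U^*$, and the second gives (11). ∎

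**Lemma 3.** Let $\tau<\pi$, $T=\tanh(L/2)$ and $\rho=\tan(\tau/2)$. Suppose that $z$ is supported on a finite set $S$ and $|Kz|\le1$ on $S$. Then $v=Kz+Gz$ satisfies
$$|v|\le|Tv|+2\ \text{ on }\mathbb Z^d,\qquad\|z\|\le\frac{1+\rho}{2G}\|v\|.\tag{12}$$
Consequently, $\Lambda\le G^{-1}(\sec\tau+\tan\tau)$ if $\tau<\pi/2$.

*Proof.* The Taylor coefficients of $\tanh$ have the same absolute values as those of $\tan$, so $\|T\|\le\rho$. Since $T(e^L+I)=e^L-I$, we have $Tv=Kz-Gz$.

Outside $S$ this gives $v=Tv$. On $S$ it gives $|v+Tv|\le2$. Also $2Gz=v-Tv$. These facts prove (12).

If $\tau<\pi/2$, then $\rho<1$ and $\|v\|\le2/(1-\rho)$. Finally, $(1+\rho)/(1-\rho)=\sec\tau+\tan\tau$. ∎

At the threshold, the bound $\|T\|\le\rho$ no longer gives a contraction. The next lemma recovers one from cancellation between the first two terms of the series for $T$.

**Lemma 4.** There is an absolute $\Delta_0>0$ such that, if $\Delta:=|\xi|+d^{-1/2}\le\Delta_0$, then $\Lambda\le C\sqrt d\,e^{C\xi^2d}$.

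*Proof.* We may assume $1\le\tau\le2$ and $d\ge64$. Take $v$ from Lemma 3. By (12), it suffices to bound $H=\|v\|$, which is finite.

Multiply $v(x)$ by $(-1)^{x_1+\dots+x_d}$ and conjugate the operators accordingly. Then $L$ becomes $-\tau P$, where $P$ is the transition operator of the symmetric random walk with step distribution $|L(\cdot)|/\tau$. Write $\tan(\tau\zeta/2)=\sum_{j\ge0}t_j\zeta^{2j+1}$. Then
$$T=-\sum_j(-1)^jt_jP^{2j+1},\qquad\sum_jt_j=\rho,\qquad t_0t_1\ge\frac1{48},\qquad0\le t_j\le C(2/3)^{2j+1}.$$
The last bound follows by taking $\zeta=3/2$. Start the walk $X_k$ at any point $x_0$, and put $E_k=\mathbb E\,v(X_k)^2$.

*Step 1: cancellation.* We claim that for $1\le k\le d/16$,
$$\mathbb E\big(v(X_k)+v(X_{k+2})\big)^2\ge\frac k{8d}\big(E_k-2^{-k}H^2\big).\tag{13}$$
Let $a,a'$ range over the $2d$ unit steps. Each has the same probability $p$, and (10) gives $31/32\le2dp\le1$. Let $n_a$ count the occurrences of $a$ among the first $k-1$ steps. Put $r_a=1/(1+n_a)$ and $v_a=v(X_{k-1}+a)$. For bounded $F$,
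$$\mathbb E\big[F(X_k)\mathbf 1\{a\text{ occurs in the first }k\text{ steps}\}\big]=kp\,\mathbb E\big[r_aF(X_{k-1}+a)\big].\tag{14}$$
To see this, divide the indicator equally among the occurrences of $a$, and use exchangeability to move the chosen occurrence to position $k$.

Restrict steps $k+1$ and $k+2$ to be $-a$ and $a'$. Apply (14) to $F(x)=(v(x)+v(x-a+a'))^2$ and use $r_{a'}\le1$. The left side of (13) is then at least
$$kp^3\,\mathbb E\sum_{a,a'}r_ar_{a'}(v_a+v_{a'})^2\ge2kp^3\,\mathbb E\Big[\Big(\sum_ar_a\Big)\Big(\sum_ar_av_a^2\Big)\Big],$$
where we dropped the term $2(\sum_ar_av_a)^2$.

At least $d$ unit steps are unused, so $\sum_ar_a\ge d$. Let $D_k$ be the number of distinct unit steps among the first $k$. By (14) with $F=v^2$, the last display is at least
$$2dp^2\,\mathbb E[D_kv(X_k)^2]\ge\frac1{4d}\mathbb E[D_kv(X_k)^2].$$
Each step fails to be a new unit step with conditional probability at most $1/32+kp\le1/16$. Hence $\mathbb P(D_k<k/2)\le2^k16^{-k/2}=2^{-k}$, which proves (13).

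*Step 2: a recursion.* By (12), $v^2\le(1+\Delta)(Tv)^2+8/\Delta$. For any bounded real sequence $s_j$, Lagrange's identity gives
$$\Big(\sum_jt_js_j\Big)^2\le\rho\sum_jt_js_j^2-t_0t_1(s_0-s_1)^2.$$
Take $s_j=(-1)^jv(X_{k+2j+1})$ and apply Jensen's inequality conditionally on $X_k$. With $p_j=(1+\Delta)\rho t_j$, we obtain
$$E_k\le\frac8\Delta+\sum_jp_jE_{k+2j+1}-\frac1{48}\mathbb E\big(v(X_{k+1})+v(X_{k+3})\big)^2.\tag{15}$$

*Step 3: summation.* Since $\rho\le1+C|\xi|$, there is an absolute $C_1$ such that $\sum_jp_j\le e^s$ for $s=C_1\Delta$. Take $\Delta_0$ small enough that $e^s\le5/4$. The geometric decay of $p_j$ gives an absolute $C_2$ with
$$\sum_jp_je^{s(2j+1)}\le1+C_2\Delta,\qquad\sum_j(2j+1)p_je^{s(2j+1)}\le C_2.$$
Let $n=\lceil C_3\Delta d\rceil$, where the absolute constant $C_3\ge384C_2$ is chosen below. After fixing $C_3$, decrease $\Delta_0$ so that $3n\le d/16$.

For $n\le k<3n$, (13) bounds the last term of (15) above by
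$$-\frac n{384d}E_{k+1}+2^{-n}H^2\le-C_2\Delta E_{k+1}+2^{-n}H^2.$$
For other $k$, bound it by zero. Multiply (15) by $w_k=e^{s(n-|k-n|)}$ and sum over $0\le k\le3n$. On the right side, the coefficients of the $E_l$ are as follows.

- The coefficient of $E_0$ is zero.
- For $1\le l\le n$, the coefficient is at most $e^sw_{l-1}=w_l$.
- For $n<l\le3n$, it is at most $(1+C_2\Delta)w_l-C_2\Delta w_{l-1}\le w_l$.
- The coefficients with $l>3n$ sum to at most $C_2w_{3n}=C_2e^{-sn}$.

Cancel the common terms and use $w_0=1$ and $E_l\le H^2$. This gives
$$v(x_0)^2\le\frac8\Delta\sum_kw_k+\Big(2^{-n}\sum_kw_k+C_2e^{-sn}\Big)H^2.$$
We have $\sum_kw_k\le(3n+1)(5/4)^n$, $n\ge C_3$ and $sn\ge C_1C_3$. A large $C_3$ therefore makes the coefficient of $H^2$ at most $1/2$.

Also $\sum_kw_k\le4e^{sn}/s$. Taking the supremum over $x_0$ yields $H^2\le C\Delta^{-2}e^{sn}$. The lemma follows from $\Delta^{-2}\le d$ and $sn\le C(1+\xi^2d)$. ∎

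**Lemma 5.** Let $\nu=e^{-3\tau/2}/6$. There is $W\ge1$ with $\log W\le Cd\log(2+\tau)$ such that, for all finite $S$, all $\kappa\ge0$ and all $n\ge1$,
$$\|(K_S+\kappa I)^{-n}\|\le W(\nu+\kappa)^{-n}.$$

*Proof.* By (10), $1/\eta\le C(1+\tau)$. Take $s=c(1+\tau)^{-2}$ with $c$ small, so that $s\le\min\{1,\eta/2\}$. For $\sigma\in\{-s,s\}^d$, let a superscript $\sigma$ denote conjugation by multiplication with $e^{\sigma\cdot x}$. Since $s<\eta$, we have $K^\sigma=Ge^{L^\sigma}$. For small enough $c$,
$$\|L^\sigma-L\|=d\sum_{m\ge1}\frac{\sinh ms}{m\sinh m\eta}\le s\tau\sum_{m\ge1}e^{ms-(m-1)\eta}\le Cs(1+\tau)^2\le1.$$
The symbol of $L$ is real and at least $-\tau$. So the symbol of $K^\sigma$ has real part at least $Ge^{-\tau-1}\cos1\ge\nu$. Thus $z^TK_S^\sigma z\ge\nu\|z\|_2^2$ for real $z$, and $(K_S^\sigma+\kappa I)^{-1}$ has spectral norm at most $(\nu+\kappa)^{-1}$.

Undo the conjugation, choosing the signs of $\sigma$ to match those of $x-x'$. This gives
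$$|(K_S+\kappa I)^{-n}(x,x')|\le e^{-s\|x-x'\|_1}(\nu+\kappa)^{-n}.$$
Summing over $x'$ proves the claim with $W=\coth(s/2)^d$. ∎

**Lemma 6.** There are absolute constants $d_0$ and $\eta_0$ with the following properties.

(a) If $d\ge d_0$ and $\tau\le2$, then $\displaystyle\Lambda\ge c\int_0^{cd}e^{\xi\lambda-C\lambda^2/d}\,d\lambda$.

(b) If $d$ is even, $\eta\ge\eta_0$ and $\tau\ge1$, then $\Lambda\ge(c\tau^{1/3})^d$.

*Proof.* Let $S_0$ be the set of lattice points with even coordinate sum. Let $V$ be the part of $L$ with odd $m$. The operator $V$ reverses parity and $L-V$ preserves it. Hence $K_{S_0}=Ge^{L-V}\cosh V$ on $\ell^2(S_0)$. Since $\|K_{S_0}^{-1}\delta_0\|_1\le\Lambda$,
$$\|(\cosh V)^{-1}\delta_0\|_1\le e^\tau\Lambda.$$
The function $\psi(\zeta)=\cosh\zeta/(\pi/2-i\zeta)$ is entire. Cauchy's estimates on $|\zeta|=2\tau+3$ give $\|\psi(V)\|\le2e^{2\tau+3}$. Therefore
$$F:=(\pi/2-iV)^{-1}\delta_0=\int_0^\infty e^{-\pi\lambda/2}e^{i\lambda V}\delta_0\,d\lambda\qquad\text{satisfies}\qquad\|F\|_1\le Ce^{3\tau}\Lambda.\tag{16}$$

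Let $\varphi_\lambda(m)$ be the Fourier coefficients of $e^{i\lambda\ell(\omega)}$, where
$$\ell(\omega)=\sum_{m\ge1,\ m\text{ odd}}\frac{\cos m\omega}{m\sinh m\eta}.$$
Then $(e^{i\lambda V}\delta_0)(x)=\prod_j\varphi_\lambda(x_j)$. The exponential series shows that $\varphi_\lambda(m)$ is real for even $m$ and purely imaginary for odd $m$. By Cauchy–Schwarz and Parseval's identity for the derivative, $\|\varphi_\lambda\|_1$ grows at most linearly in $\lambda$. Thus the integral in (16) converges in $\ell^1$.

(a) First let $d$ be even. The sum $\chi(\lambda)=\sum_mi^{-|m|}\varphi_\lambda(m)$ is real. Testing $F$ against $i^{-\|x\|_1}$ gives
$$\|F\|_1\ge\int_0^\infty e^{-\pi\lambda/2}\chi(\lambda)^d\,d\lambda,$$
and the integrand is nonnegative. For $0\le\lambda\le d$, the exponential series and (10) give
$$\chi(\lambda)=1+\frac{\lambda\tau}d+O\Big(\frac{\lambda+\lambda^2}{d^2}\Big).$$
Hence $\chi(\lambda)^d\ge c\exp(\lambda\tau-C\lambda^2/d)$ for $0\le\lambda\le cd$, and (16) proves (a).

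For odd $d$, use (9) with $d'=d-1$. This lowers $\xi$ by $\tau/d$, which changes the integrand by a bounded factor.

(b) Choose $\eta_0$ so that, for $\eta\ge\eta_0$, we have $\tau\le d$ and $(\sinh\eta)\ell$ is within $1/10$ of $\cos$ in $C^3$. By (10), $[-\pi,\pi]$ then splits into five intervals, on each of which either $d\,|\ell''|\ge\tau/3$ or $d\,|\ell'''|\ge\tau/3$.

Van der Corput's lemma [15] states that if $\phi$ is real and smooth and $|\phi^{(k)}|\ge A$ on an interval, with $k\in\{2,3\}$, then the integral of $e^{i\phi}$ over that interval has modulus at most $CA^{-1/k}$. Applied to $\phi(\omega)=d\,\ell(\omega)-m\omega$, it gives $|\varphi_d(m)|\le C\tau^{-1/3}$. Hence $\|e^{idV}\delta_0\|\le(C\tau^{-1/3})^d$.

On the other hand,
$$\langle F,e^{idV}\delta_0\rangle=\int_0^\infty e^{-\pi\lambda/2}\varphi_{\lambda-d}(0)^d\,d\lambda\ge\frac{\cos1}\tau\,e^{-\pi d/2}.$$
Indeed, the integrand is nonnegative, and $\varphi_\lambda(0)^d=\langle\cos(\lambda V)\delta_0,\delta_0\rangle\ge\cos1$ for $|\lambda|\le1/\tau$. These two estimates bound $\|F\|_1$ from below. Together with (16) and $1\le\tau\le d$, they prove (b). ∎

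**Lemma 7.** If (11) holds, then $1+U_b\ge e^{\tau/10}/49$ and $U^*\le Cd(1+U_b)^{31}$.

*Proof.* On the whole lattice, $r=(I+U_bK)^{-1}\delta_0$ is real and even, and $\|r\|_1\le1$. Its Fourier transform is $\hat r=1/(1+U_b\hat K)$, where $\hat K$ is the symbol of $K$.

For $|\zeta|=1$ we have $|1-\zeta^7|^2\le49|1-\zeta|^2$. Apply this to $\zeta=\operatorname{sgn}(r(x))e^{i\omega\cdot x}$, multiply by $|r(x)|$, and sum. This gives $\|r\|_1-\hat r(7\omega)\le49(\|r\|_1-\hat r(\omega))$, and therefore
$$1-\hat r(7\omega)\le49\big(1-\hat r(\omega)\big).$$
Take $\omega=(6\pi/7)(1,\dots,1)$. Then $\hat K(7\omega)=\hat K(0)\ge1$. By Lemma 1 and (10),
$$\log\hat K(\omega)\le-d\sum_{m\ge1}\frac{\cos(m\pi/7)}{m\sinh m\eta}\le-\big(0.6\cos(\pi/7)-0.4\big)\tau\le-\frac\tau{10}.$$
Thus $U_b/(1+U_b)\le49U_be^{-\tau/10}$, which is the first claim.

For finite $S$, let $R=(I+U_bK_S)^{-1}$, so that $K_S^{-1}=U_b\sum_{n\ge1}R^n$. By (11) and Lemma 5,
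$$\|R^n\|\le\min\{1,W(1+U_b\nu)^{-n}\}.$$
Comparing the sum with an integral and using $\log(1+x)\ge x/(1+x)$ gives
$$\Lambda\le\frac{U_b(1+\log W)}{\log(1+U_b\nu)}\le(U_b+\nu^{-1})(1+\log W).$$
By Lemma 2, $U^*\le Cd(1+U_b)e^{3\tau}$. The first claim now gives the second. ∎

**Proof of Theorem 1.**

*Part 1.* Lemmas 1–3 give (5). For (6), let $\tau\le1$ and $z=\tilde y\alpha$. Then $\|z\|\le C$ by (5), and $\|K-I\|\le C\tau$ by Lemma 1. The upper constraints are inactive, so (4) is equivalent to
$$\alpha^{(i)}=\max\big\{0,\ 1-\tilde y^{(i)}b-\tilde y^{(i)}((K-I)z)(x^{(i)})\big\}.$$
Let $b'$ be the point of $[-1,1]$ nearest to $b$. The proof of Lemma 2 gives $|b-b'|\le\cosh\tau-1$. Hence $\alpha^{(i)}=1-\tilde y^{(i)}b'+O(\tau)$. The equality constraint in (3) yields $b'=(N^+-N^-)/N+O(\tau)$, which proves (6).

*Part 2, upper bounds.* We use Lemma 2 throughout. Let $\xi\le0$. If $|\xi|\ge d^{-1/2}$, (5) gives $U^*\le C/|\xi|$. Otherwise, either Lemma 4 gives $U^*\le C\sqrt d$, or $d$ is bounded and Lemma 5 gives $U^*\le C$.

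Let $\xi\ge0$. If $\Delta\le\Delta_0$, Lemma 4 gives (8). If $\xi\ge\Delta_0/2$, Lemma 5 gives
$$\log U^*\le C\big(\tau+d\log(2+\tau)\big)\le C\Phi.$$
In the remaining case $d$ and $\tau$ are both bounded, and Lemma 5 again gives $U^*\le C$.

*Part 2, lower bounds for $\tau\le2$.* For bounded $d$, the bound $U^*\ge1$ suffices. For large $d$, apply Lemma 6(a). If $\xi\le0$, integrate over $0\le\lambda\le\min\{|\xi|^{-1},\sqrt d\}$ to obtain (7). If $\xi\ge0$, integrate over $[c'\xi d,\ c'\xi d+\sqrt d]$ for a small absolute $c'$. This gives
$$\Lambda\ge c\sqrt d\,e^{c\xi^2d},\tag{17}$$
which proves (8) in this range.

*Part 2, lower bound for $\tau>2$.* Here $\Phi\le\tau+2d\log\tau$. Every $U_b>U^*$ is exact, so Lemmas 2 and 7 and $U^*\ge1$ give
$$\log U^*\ge\tau/10-C.\tag{18}$$
This suffices for bounded $d$. For large $d$, we claim that
$$\log\Lambda\ge cd\log\min\{\tau,d\}-C.\tag{19}$$
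If $\eta<\eta_0$, use (9) to replace $\eta$ by some $k^2\eta\in[\eta_0,4\eta_0]$. The new value of $\tau$ is at least $d/\sinh(4\eta_0)\ge\sqrt d$. It is therefore enough to prove (19) for $\eta\ge\eta_0$.

If $\tau$ exceeds a large absolute constant $\tau_1$, apply Lemma 6(b) in whichever of the dimensions $d$ and $d-1$ is even. If $2<\tau\le\tau_1$, apply (17) in dimension $\lfloor2d/\tau\rfloor\ge d/\tau_1$, where the corresponding value of $\tau$ lies in $[1.9,2]$. In both cases (9) gives (19).

Since $d\log\tau\le d\log\min\{\tau,d\}+\tau$, (18) and (19) imply $\log U^*\ge c(\tau+d\log\tau)-C$. After adjusting the constants, this is at least $c\Phi+\frac12\log d-C$, which proves (8).

*Part 3.* Suppose that $U_b$ is exact for tables with two actions. Lemmas 2 and 7 and (8) give
$$(1+U_b)^{31}\ge\frac cd\,e^{c\Phi}.$$
If $\Phi\ge C\log(2d)$ with $C$ large enough, this forces $U_b>e^{c'\Phi}$ for an absolute $c'>0$. ∎

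**Remark 1.** The proof of part 1 uses only that the kernel matrix is a principal submatrix of $Ge^L$, with $L$ symmetric, $\|L\|\le\tau$ and $e^{-\tau/2}\le G\le1$. It therefore applies to any finite set of distinct states in Euclidean space, with $G=1$ and $\tau=\|\log K_{\mathcal X}\|$, where $\log$ is the matrix logarithm. This quantity tends to zero as $\eta\to\infty$. Thus part 1 also extends [5, Theorem 1] for state sets that do not lie on a lattice.
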